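# Extreme Binary Classification without Tail Assumptions: The Optimal Number of False Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme Binary Classification asks for a false negative rate of order $o(1/N_1)$, where $N_1$ is the number of positive training examples. The existing guarantee concerns a threshold on a single score with a nearly generalized Pareto tail. We show that no assumption on the distributions is needed if an arbitrarily small amount $\varepsilon$ of specificity is given up. For every class of VC dimension $d$, we construct a learner whose false positive rate is within $\varepsilon$ of that of the best hypothesis accepting all observed positives, and whose expected false negative rates, *summed over all sample sizes*, are $O(d/\varepsilon)$. This bound is optimal. For each distribution, the false negative rate is eventually zero. We then determine the order of the minimax sum for every class: it is bounded, of order $\log^2(1/\varepsilon)$, of order $1/\varepsilon$, or infinite. Finally, we characterize the classes for which no specificity has to be given up.

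## 1 Introduction

A binary classifier used for screening makes two errors with very different costs. A false positive leads to a further examination, whereas a false negative may leave a cancer or an equipment failure undetected. The data are unequal too: negatives are plentiful, and the number $N_1$ of positives is small.

Distribution-free methods control the false negative rate down to order $1/N_1$ [21]. Gruffaz, Fawad and Nevalainen [8] introduced *Extreme Binary Classification*, in which the rate must be $o(1/N_1)$, and argued that this regime calls for stronger assumptions. They move the threshold beyond the largest positive score and choose the margin by Extreme Value Theory (EVT). Their theorem assumes fast convergence of the tail to a generalized Pareto law, which, as they note, is hard to check. It applies to a score fixed in advance and does not bound the false positive rate. This leaves a basic question open: which classes can be learned in the extreme regime, under which assumptions, and at what cost in false positives?

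We answer it by measuring the margin with the negative data. Our criterion is the sum of the false negative rates over all sample sizes. This is the expected number of positives ever missed by a system that is retrained after each case. A rate of order $1/N_1$ makes the sum diverge, so a finite bound is a non-asymptotic form of the extreme constraint.

**Contributions.**

- We solve the extreme problem for every VC class and every pair of distributions, at a cost $\varepsilon$ in false positive rate. The expected total number of false negatives is $O(d/\varepsilon)$, even on an arbitrary infinite sequence of positives (Theorem 1). A closed-form rule loses only a logarithmic factor (Proposition 2).
- We show that the minimax number of false negatives equals the value of a game on finite sets, and that $d/\varepsilon$ is its exact order for boxes and linear classifiers (Theorem 3).
- We prove that only four rates are possible and give a combinatorial criterion for each (Theorem 4). We also determine when the cost $\varepsilon$ can be avoided (Proposition 5).

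## 2 Methodology

We first formulate the problem (Section 2.1) and discuss earlier work (Section 2.2). We then recall the facts we need on VC classes (Section 2.3) and construct the learner (Section 2.4).

The proofs are in the Appendix. We write $[N]=\{1,\dots,N\}$ and $\mu(f)=\int f\,d\mu$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 Extreme Binary Classification with a false positive guarantee

Let $\mathcal X$ be a standard Borel space, and let $P_0,P_1$ be the laws of $X$ given $Y=0$ and $Y=1$. They are unknown and may overlap. A classifier is a measurable map $g:\mathcal X\to[0,1]$, where $g(x)$ is the probability of predicting $1$. Its false positive rate is $P_0(g)$ and its false negative rate is $\alpha(g)=P_1(1-g)$.

A learner receives a fixed number $m$ of negatives $Z\sim P_0^m$ and a finite sequence $S$ of positives, and returns a classifier $g_{Z,S}$. In the statistical setting, $S=S_n=(U_1,\dots,U_n)$ is drawn i.i.d. from $P_1$, independently of $Z$, with $n=N_1$. We set $\alpha_n=\alpha(g_{Z,S_n})$.

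Let $\mathcal H$ be a class of measurable $\{0,1\}$-valued functions. We assume that it contains the constant $\mathbf 1$, which adds at most one to its VC dimension. We also assume that, for each $y\in\{0,1\}^k$, the set of $k$-tuples on which some $h\in\mathcal H$ takes the values $y$ is measurable. This holds for countable classes, boxes and halfspaces. For $V\subset\mathcal H$, define
$$V_S=\{h\in V: h=1\text{ on }S\},\qquad \beta_\mu(V)=\inf_{h\in V}\mu(h).$$
Thus $\beta_{P_0}(\mathcal H_S)$ is the best false positive rate of a hypothesis with no false negative on the training set. For intervals, it is the rate of the naive classifier of [8].

A learner has **slack $\varepsilon$** if
$$\mathbb E_Z\,P_0(g_{Z,S})\le\beta_{P_0}(\mathcal H_S)+\varepsilon\quad\text{for every }P_0\text{ and every }S.\tag{1}$$
Every $h\in\mathcal H$ belongs to $\mathcal H_{S_n}$ with probability at least $1-n\alpha(h)$. Hence (1) gives an expected false positive rate of at most $P_0(h)+n\alpha(h)+\varepsilon$. Such a learner therefore competes with every hypothesis that satisfies the extreme constraint.

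At a fixed sample size, the order $1/n$ cannot be improved uniformly in $P_1$. Suppose a learner trained on $n\ge2$ draws from $Q$ rejects a point $x$ with probability $c$. Then $\mathbb E\alpha_n\ge c/(4n)$ under $P_1=(1-1/n)Q+\delta_x/n$. However, this distribution changes with $n$. For fixed distributions, we consider the **lifetime number of false negatives** and its minimax value,
$$L(P_0,P_1)=\sum_{n\ge0}\mathbb E\alpha_n,\qquad L^*(\mathcal H,\varepsilon)=\inf\ \sup_{P_0,P_1}L(P_0,P_1).$$
The infimum is over all $m$ and all learners with slack $\varepsilon$.

**One dimensional case.** Consider the rules $\mathbb 1(x\le b)$ with $b\in[-\infty,\infty]$, and let $b_{\rm naive}=\max S$, with $\max\emptyset=-\infty$. For continuous $P_1$, the threshold $b_{\rm naive}$ has $\mathbb E\alpha_n=1/(n+1)$, so $L=\infty$. A margin measured in negative observations makes $L$ finite.

**Lemma 1.** *Let $s\in[m]$, and predict $1$ at $x$ if fewer than $s$ negatives lie in $(b_{\rm naive},x]$. This learner has slack $s/(m+1)$ and makes at most $m/s$ false negatives on every sequence of positives.*

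A general class has no order along which to move a threshold. Replacing it by a finite $P_0$-cover does not suffice either, because the positives may lie exactly where the cover is wrong.

### 2.2 Related works

**Neyman–Pearson classification and reliable learning.** Results in these frameworks [11, 12, 18, 21] are uniform over distributions at a fixed sample size, so they are subject to the $1/n$ barrier above. The benchmark of the best hypothesis with one-sided error comes from Kalai, Kanade and Mansour [11].

**Tail models.** The methods of [8] and [17] pass the barrier by extrapolating the tail of a scalar score. We use no tail model and learn the whole decision region.

**Universal rates.** The distinction between a fixed distribution and one that changes with $n$ is developed in [2, 6]. We borrow from these works the use of widely separated probabilities in lower bounds. For the usual classification error, thresholds on the line cannot beat $1/n$ even in this sense [6].

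**Online methods.** Finite mistake bounds ordinarily require finite Littlestone dimension [14], which excludes thresholds. Goel et al. [7] avoid this restriction by allowing abstention. Blanchard et al. [4] sharpen their result to $O(d\log(1/\varepsilon))$ mistakes at abstention rate $\varepsilon$ under a known distribution, and obtain bounds polynomial in the horizon under an unknown one. Their counting potentials and exchangeability arguments are the closest precedent for Proposition 2. Both papers assume that a single hypothesis gives all labels. Here the classes overlap, so negatives cannot eliminate hypotheses, and the benchmark in (1) moves as positives arrive.

Srinivas [20] gives mistake bounds for online prediction intervals whose length is within a constant factor of the optimum. Our guarantee is additive, concerns an unknown measure, and covers every class.

### 2.3 Background on VC classes

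For $z=(z_1,\dots,z_k)$, let $V|_z=\{(h(z_1),\dots,h(z_k)):h\in V\}$ be the set of *patterns* of $V$ on $z$. If $\mathcal H$ has VC dimension at most $d$, with $d\ge1$, the following hold.

- **(F1)** [19] For $k\ge d$, the set $\mathcal H|_z$ has at most $(ek/d)^d$ elements.
- **(F2)** [10] Every $\mathcal P\subset\mathcal H|_z$ contains at most $d|\mathcal P|$ unordered pairs that differ in exactly one coordinate.
- **(F3)** [9] For every probability $\nu$ and every $\theta\in(0,1)$, the class $\mathcal H$ has a $\theta$-cover in $L^1(\nu)$ of size at most $e(d+1)(2e/\theta)^d$.

A **chain** is a sequence of pairs $(x_j,h_j)\in\mathcal X\times\mathcal H$ such that $h_j(x_j)=0$ and $h_j(x_i)=1$ for $i<j$. It is a **staircase** if also $h_j(x_i)=0$ for all $i>j$, and a **star** if also $h_j(x_i)=1$ for all $i>j$.

A shattered set of size $d$ gives a staircase of length $d$. Staircases have bounded length exactly when the Littlestone dimension is finite [1]. If chains have unbounded length, then so do staircases or stars. This follows from Ramsey's theorem by colouring each pair $j<i$ with $h_j(x_i)$, as observed in [13].

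### 2.4 Extreme classification without tail assumptions

The learner is built from a game. Fix a probability $\mu$ with finite support $\Omega$, a subclass $V$ containing $\mathbf 1$, and $\varepsilon>0$. A *strategy* assigns a function $g_S:\Omega\to[0,1]$ to each finite sequence $S$ in $\Omega$. It is *admissible* if $\mu(g_S)\le\beta_\mu(V_S)+\varepsilon$ for every $S$. Its *cost* on a sequence $x_1,x_2,\dots$ is
$$\sum_{n\ge0}\big(1-g_{(x_1,\dots,x_n)}(x_{n+1})\big).$$
Let $\Psi_{\mu,\varepsilon}(V)$ be the infimum, over admissible strategies, of the worst cost over sequences in $\Omega$. Set
$$M(\varepsilon)=\sup_\mu\Psi_{\mu,\varepsilon}(\mathcal H).$$

Let $\hat\mu_z$ be the empirical law of the negatives $z$. For a parameter $\eta>0$, our learner is
$$g_{z,S}(x)=\Big(1-\Psi_{\hat\mu_z,\eta}(\mathcal H_S)+\Psi_{\hat\mu_z,\eta}(\mathcal H_{(S,x)})\Big)_+ .\tag{2}$$
It rejects $x$ only to the extent that observing a positive at $x$ would reduce the remaining cost.

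**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $d$, with $d\ge1$. Let $\varepsilon\in(0,1]$ and $m\ge Cd/\varepsilon^3$. The learner (2) with $\eta=\varepsilon/2$ has slack $\varepsilon$. For every $z\in\mathcal X^m$ and every sequence $x_1,x_2,\dots$ in $\mathcal X$,*
$$\sum_{n\ge0}\big(1-g_{z,(x_1,\dots,x_n)}(x_{n+1})\big)\le\frac{Cd}{\varepsilon}.\tag{3}$$
*Moreover, for all $P_0$ and $P_1$:*

1. *$\sum_{n\ge0}\mathbb E\alpha_n\le Cd/\varepsilon$.*
2. *Almost surely, $\alpha_n=0$ for all large $n$. For each $z$, the probability $\mathbb P(\alpha_n>0\mid Z=z)$ decreases exponentially in $n$, with constants depending on $z$ and $P_1$.*

By item 2, every prescribed level $o(1/N_1)$ is met with probability tending to one. Item 1 is uniform in the distributions. It implies that the sample sizes with $\mathbb E\alpha_n>\gamma/n$ satisfy $\sum1/n\le Cd/(\gamma\varepsilon)$. Both (1) and (3) also hold for drifting positives, provided these are independent of $Z$.

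The main step of the proof is the bound $M(\varepsilon)\le Cd/\varepsilon$. The benchmark passes through about $1/\varepsilon$ levels, and describing the best hypothesis at each level separately takes $d\log(1/\varepsilon)$ bits. We show that, within any block of levels, a few hypotheses confine the remaining uncertainty to a region of small mass (Lemma 6). Applying this at all dyadic scales reduces the description to $O(d)$ bits per level.

**A closed-form algorithm.** Let $|y|$ be the number of ones in a pattern $y$, and define
$$\Phi_z(V)=\sum_{y\in V|_z}2^{-|y|},\qquad g_{z,S}(x)=\left(\frac{\Phi_z(\mathcal H_{(S,x)})}{\Phi_z(\mathcal H_S)}\right)^2.\tag{4}$$

**Proposition 2.** *Let $\mathcal H$ have VC dimension at most $d$, with $1\le d\le m$. The learner (4) has slack*
$$\frac{d}{m+1}\log_2\frac{4e(m+1)}{d}.$$
*Its cost is at most $3m$ on every sequence, and it satisfies item 2 of Theorem 1.*

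Thus $O((d/\varepsilon)\log(2/\varepsilon))$ negatives give slack $\varepsilon$ and a lifetime number of false negatives of the same order.

**Complexity.** Rule (4) stores at most $(em/d)^d$ patterns and performs one consistency check per pattern for each prediction. For halfspaces, each check is a linear program. Rule (2) requires solving a game, and we make no efficiency claim for it.

## 3 Optimal rates

We now show that the game gives the exact answer to the statistical problem. The lower bound also holds under a much weaker requirement than (1). Say that a learner, which may know $P_0$, has *asymptotic slack $\varepsilon$* if, for all $P_0$ and $P_1$,
$$\limsup_{n\to\infty}\mathbb E\,P_0(g_{Z,S_n})\le\inf\{P_0(h):h\in\mathcal H,\ \alpha(h)=0\}+\varepsilon.\tag{5}$$

**Theorem 3.** *For every class $\mathcal H$ and every $\varepsilon\in(0,1/4)$,*
$$L^*(\mathcal H,\varepsilon)=M(\varepsilon).$$
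*Every learner with asymptotic slack $\varepsilon$ has $\sup_{P_0,P_1}L\ge M(\varepsilon)-1$. For boxes and for halfspaces in $\mathbb R^p$,*
$$\frac{p}{32\varepsilon}\le L^*(\mathcal H,\varepsilon)\le\frac{Cp}{\varepsilon}.$$

**Theorem 4.** *Every class falls in exactly one of the following cases. The rates are as $\varepsilon\to0$, with constants that may depend on $\mathcal H$.*

| Structure of $\mathcal H$ | $L^*(\mathcal H,\varepsilon)$ | Example |
|---|---|---|
| Bounded chains | $O(1)$ | Affine subspaces of $\mathbb R^p$ |
| Unbounded chains, bounded staircases | $\Theta(\log^2(1/\varepsilon))$ | Complements of points in $\mathbb N$ |
| Unbounded staircases, finite VC dimension | $\Theta(1/\varepsilon)$ | Intervals, boxes, halfspaces |
| Infinite VC dimension | $\infty$ | Closed convex sets in $\mathbb R^2$ |

It remains to ask whether a positive slack is needed merely to obtain the rate $o(1/N_1)$.

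**Proposition 5.** *There is a learner with asymptotic slack $0$ such that $n\alpha_n\to0$ in probability for all $P_0,P_1$ if and only if $\mathcal H$ has no infinite chain.*

This condition is known in language identification as finite elasticity [22].

**Discussion.** The classifiers of [8] are built from intervals, boxes and linear scores, and all these classes have infinite chains. For them, one cannot have at once the rate $o(1/N_1)$, an asymptotically optimal false positive rate, and freedom from distributional assumptions. Theorem 1 shows that relaxing the second requirement by any $\varepsilon>0$ is enough, and Theorem 3 gives the price.

**Limitations.**

1. The sample size after which the false negative rate vanishes depends on the distribution. By Section 2.1, this is unavoidable.
2. The classifiers are randomized. The deterministic rule $\mathbb 1(g>1-\varepsilon)$ obtained from Theorem 1 has slack $2\varepsilon$, but our bound on its false negatives is only $Cd/\varepsilon^2$.
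3. The benchmark must accept every observed positive. Mislabelled or widely spread positives can therefore lower the specificity, although they do not affect (3).
4. We do not know the smallest number of negatives for which the bound $Cd/\varepsilon$ holds.

## 4 Conclusion

With a small additive allowance on false positives, a uniformly bounded lifetime number of false negatives is possible exactly for VC classes, and no tail assumption is needed. The optimal worst-case number is of order $d/\varepsilon$, and every class follows one of four rates.

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[2] A. Antos, G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[3] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[4] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

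[5] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.

[6] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[7] S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119, 2023.

[8] S. Gruffaz, M. Fawad, J. Nevalainen. Extreme binary classification: Extreme value theory for extreme constraint on false negative. arXiv:2610.09984, 2026.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[10] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115, 1994.

[11] A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *JCSS* 78, 2012.

[12] M. Kalan, S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560, 2024.

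[13] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.

[15] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[16] B. Natarajan. On learning Boolean functions. *STOC*, 1987.

[17] O. Pasche, H. Lam, S. Engelke. Extreme conformal prediction: Reliable intervals for high-impact events. Preprint, 2025.

[18] P. Rigollet, X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR* 12, 2011.

[19] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.

[20] V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

[21] X. Tong, Y. Feng, J. J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Science Advances* 4, 2018.

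[22] K. Wright. Identification of unions of languages drawn from an identifiable class. *COLT*, 1989.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Each false negative moves $b_{\rm naive}$ past at least $s$ further negatives, so there are at most $m/s$ of them.

Now fix $S$ and add a fresh negative to $Z$. Among the $m+1$ negatives, at most $s$ points $x$ exceed $b_{\rm naive}$ and have fewer than $s$ of the others in $(b_{\rm naive},x]$. By exchangeability, the fresh negative is such a point with probability at most $s/(m+1)$. ∎

### A.2 Proof of Proposition 2

**Bounding the cost.** Since $1-t^2\le2\log(1/t)$ for $t\in(0,1]$, the bounds on successive terms telescope. For every $h\in\mathcal H_S$, the cost on $S$ is at most
$$2\log\frac{\Phi_z(\mathcal H)}{\Phi_z(\mathcal H_S)}\le2\log\Phi_z(\mathcal H)+2\log2\sum_{i=1}^mh(z_i).\tag{6}$$
As $\Phi_z(\mathcal H)\le(3/2)^m$, this is at most $2m\log3<3m$.

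**Bounding the slack.** Fix $S$ and points $z_0,\dots,z_m$. Let $\mathcal P$ be the set of patterns of $\mathcal H_S$ on these points, and let $\pi$ be the probability on $\mathcal P$ proportional to $2^{-|y|}$. With $e_i$ the $i$th unit vector, put
$$a_i=\pi(y_i=1),\qquad b_i=\pi(y_i=0,\ y+e_i\in\mathcal P).$$
Then $0<a_i\le1-b_i$. Rule (4), trained on the points other than $z_i$, accepts $z_i$ with probability
$$\left(\frac{2a_i}{a_i+1-b_i}\right)^2\le\frac{a_i}{1-b_i}\le a_i+b_i.$$

The entropy of $\pi$ in bits is $\sum_ia_i+\log_2\sum_{y\in\mathcal P}2^{-|y|}$, and it is at most $\log_2|\mathcal P|$. By (F1),
$$\sum_ia_i\le\min_{y\in\mathcal P}|y|+d\log_2\frac{e(m+1)}d.$$

Call a pair of patterns an edge if they differ in one coordinate. The lower end of an edge has twice the weight of its upper end. Applying (F2) to the sets $\{\pi>t\}$ gives
$$\sum_ib_i=2\sum_{\text{edges }\{y,y'\}}\min(\pi(y),\pi(y'))\le2d\int_0^\infty|\{\pi>t\}|\,dt=2d.$$

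Now draw the $z_i$ independently from $P_0$. By exchangeability, the expected false positive rate is at most $\mathbb E\sum_i(a_i+b_i)/(m+1)$. The claim follows from $\mathbb E\min_{y\in\mathcal P}|y|\le(m+1)\beta_{P_0}(\mathcal H_S)$.

**The rate is eventually zero.** We use only the following property:
$$g_{z,S}(x)=1\quad\text{whenever}\quad\mathcal H_{(S,x)}|_z=\mathcal H_S|_z.\tag{7}$$
Fix $z$ and a pattern $y\in\mathcal H|_z$, and let $q_n=\mathbb P(y\in\mathcal H_{S_n}|_z)$. A pattern that survives $n+k$ positives survives the first $n$ and, separately, the last $k$. Hence $q_{n+k}\le q_nq_k$. Either $q_n=1$ for all $n$, or $q_n$ decreases exponentially.

Let $\sigma$ be the first time at which all patterns of the second kind have disappeared. There are finitely many patterns, so $\sigma$ has an exponential tail. Almost surely no other pattern ever disappears. By (7), $g_{z,S_n}(U_{n+1})=1$ almost surely on $\{\sigma\le n\}$. This event depends only on $S_n$, so $\alpha_n=0$ almost surely on it. ∎

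### A.3 Proof of Theorem 1

#### From the game to the learner

**Lemma 2.** *Let $\mu,\mu'$ be finitely supported and $\mathbf 1\in V\subset\mathcal H$.*

*(a) $\Psi_{\mu,\varepsilon}(V)$ is finite, nondecreasing in $V$, and nonincreasing and convex in $\varepsilon$. It depends on $V$ only through its restriction to the support of $\mu$.*

*(b) With $\Psi=\Psi_{\mu,\varepsilon}$,*
$$\int\min\{1,\Psi(V)-\Psi(V_x)\}\,d\mu(x)\ge1-\beta_\mu(V)-\varepsilon.\tag{8}$$

*(c) If $|\mu(f)-\mu'(f)|\le\delta$ for all $[0,1]$-valued $f$, then $\Psi_{\mu',\varepsilon+2\delta}(V)\le\Psi_{\mu,\varepsilon}(V)$.*

*Proof.* (a) Accepting exactly the points already observed is admissible and costs at most $|\Omega|$. An admissible strategy remains admissible for a smaller class or a larger slack. Convexity follows by averaging strategies. The last claim holds because the game is played on $\Omega$.

(b) Take an admissible strategy of worst cost at most $\Psi(V)+\gamma$. Its continuation after a first point $x$ is admissible for $V_x$. Hence $1-g_\emptyset(x)+\Psi(V_x)\le\Psi(V)+\gamma$, and so
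$$1-g_\emptyset(x)\le\min\{1,\Psi(V)-\Psi(V_x)\}+\gamma.$$
Integrate and let $\gamma\to0$.

(c) The formula $g_S(x)=(1-\Psi(V_S)+\Psi(V_{(S,x)}))_+$ is defined for all sequences and points of $\mathcal X$. By (a) and telescoping, its cost is at most $\Psi(V)$. By (b) applied to $V_S$, we have $\mu(g_S)\le\beta_\mu(V_S)+\varepsilon$. Replacing $\mu$ by $\mu'$ changes each side by at most $\delta$. ∎

**Lemma 3.** *If $M(\eta/2)<\infty$ and $m\ge4/\eta$, the learner (2) has cost at most $M(\eta)$ on every sequence and has slack $\eta+8M(\eta/2)/(m\eta)$.*

*Proof.* The cost telescopes as above. For the slack, we use a stability argument [5]. Let $z,z'$ differ in one coordinate, and put $\kappa=4M(\eta/2)/(m\eta)$. By Lemma 2(c), and by convexity between $\eta/2$ and $\eta$,
$$\Psi_{\hat\mu_{z'},\eta}(V)\le\Psi_{\hat\mu_z,\eta-2/m}(V)\le\Psi_{\hat\mu_z,\eta}(V)+\kappa.$$
By symmetry, $|g_{z,S}-g_{z',S}|\le2\kappa$ everywhere. Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by an independent copy. Then
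$$\mathbb EP_0(g_{Z,S})=\frac1m\sum_i\mathbb E\,g_{Z^{(i)},S}(Z_i)\le\mathbb E\,\hat\mu_Z(g_{Z,S})+2\kappa\le\mathbb E\,\beta_{\hat\mu_Z}(\mathcal H_S)+\eta+2\kappa,$$
where the last step is (8). Finally, $\mathbb E\,\beta_{\hat\mu_Z}(\mathcal H_S)\le\beta_{P_0}(\mathcal H_S)$. ∎

#### Three tools for the game

Fix $\mu$ with finite support $\Omega$. We work with the rejection probability $r=1-g$ and the finite family $\mathcal R=\{\Omega\cap h^{-1}(0):h\in\mathcal H\}$. A member of $\mathcal R$ is *alive* if it contains no observed point. Let $\rho$ be the current largest mass of an alive member. Admissibility then reads $\mu(r)\ge\rho-\varepsilon$.

The first tool allows us to reject most of a set that is only approximately contained in an alive member.

**Lemma 4.** *For $A\subset\Omega$ and $\delta>0$, there is a strategy with cost at most $Cd\log(2+\mu(A)/\delta)$ on every sequence, such that $\int_A(1-r)\,d\mu\le2\delta$ whenever some alive $R\in\mathcal R$ has $\mu(A\setminus R)\le\delta$.*

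*Proof.* If $\mu(A)\le2\delta$, take $r=0$. Otherwise let $\nu=\mu(\cdot\mid A)$ and $\theta=\delta/\mu(A)<1/2$. The condition on $R$ is equivalent to $\beta_\nu(\mathcal H_S)\le\theta$.

Choose $m'=\lceil C(d/\theta)\log(1/\theta)\rceil$, with $C$ large enough that the slack in Proposition 2 is at most $\theta$. While the condition holds, play the expectation of rule (4) over $Z\sim\nu^{m'}$. This gives $\nu(1-r)\le2\theta$. Once it fails, play $r=0$.

Suppose the condition holds after $S$, with witness $h$. By (6) and (F1), the cost on $S$ is at most
$$2d\log(em'/d)+2m'\theta\log2\le Cd\log(1/\theta).$$
The point that makes the condition fail costs at most one more. ∎

The second tool is the weighted majority argument [15]. As in [3], we apply it to strategies that guess a short description of the future.

**Lemma 5.** *Suppose $N$ strategies each have cost at most $c$ on every sequence. Suppose also that, for each finite sequence, one of them satisfies $\mu(r)\ge\rho-\varepsilon$ after every prefix. Then $\Psi_{\mu,\varepsilon}(\mathcal H)\le2(c+\log N)$.*

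*Proof.* Give each strategy the weight $\exp(-\text{cost so far})$, and set its weight permanently to zero as soon as it violates the inequality. Play the weighted average, which is admissible. The total weight starts at most $N$ and never falls below $e^{-c}$. When the average pays $a$, the total weight is multiplied by at most $1-(1-e^{-1})a\le e^{-a/2}$. ∎

The third tool confines the uncertainty in a block of levels to a small region $B$.

**Lemma 6.** *Let $T_1,\dots,T_J\subset\Omega$ satisfy $\mu(T_k)\ge t_k$, where $t_k\le t_1+\Delta$ and $\Delta>0$. For $F\subset[J]$, define*
$$B=\bigcup_{j\in F:\ \mu(T_j\setminus T_1)\le\Delta}(T_j\setminus T_1),\qquad \Lambda_k=(T_k\cap B)\cup\bigcup_{j\in F,\ j\le k}T_j.$$
*For each integer $q\ge0$, there is a set $F$ containing $1$ such that $|F|\le q+2$, $\mu(B)\le q\Delta$, and $\mu(\Lambda_k)\ge t_k-2^{-q}\Delta$ for all $k$.*

*Proof.* Let $j^*$ be the smallest index with $\mu(T_{j^*}\setminus T_1)>\Delta$, or $J+1$ if there is none. Start from $F=\{1,j^*\}\cap[J]$, for which $B=\emptyset$. The deficits $D_k=t_k-\mu(\Lambda_k)$ are at most $\Delta$, and they are nonpositive for $k\ge j^*$. Enlarging $F$ never increases a deficit.

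Suppose all deficits are at most $D>0$. We halve this bound by adding at most one index, which is smaller than $j^*$. Let $j$ be the smallest index with $D_j>D/2$, if there is one. Then $j<j^*$. For every $k<j^*$,
$$T_k\cap(T_1\cup B)\subset\Lambda_k\subset T_1\cup B.$$
The set $E=T_j\setminus(T_1\cup B)$ therefore has mass at least $D_j>D/2$, and it is disjoint from each $\Lambda_k$ with $k<j^*$. Adding $j$ to $F$ adds $E$ to $\Lambda_k$ for all $j\le k<j^*$. All deficits are now at most $D/2$, and $\mu(B)$ has grown by at most $\Delta$. Repeat this $q$ times. ∎

#### Proof that $M(\varepsilon)\le Cd/\varepsilon$

**Levels.** Let $K=2^\ell$ and $\omega=1/K$, and fix a finite sequence in $\Omega$. For $k\in[K]$, let $R_k$ be a member of $\mathcal R$ that stays alive longest among those of mass at least $k\omega$. If there is no member of that mass, put $R_k=\Omega$. At every time along the sequence,
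$$\rho\ge k\omega\quad\Longrightarrow\quad R_1,\dots,R_k\text{ are alive members of }\mathcal R.\tag{9}$$

For each $W\subset\Omega$ and $\delta>0$, fix a family $\mathcal N(W,\delta)$ of subsets of $W$, independent of the sequence, with the following property. Every $R\cap W$ with $R\in\mathcal R\cup\{\Omega\}$ is within $\delta$ of some member, where distance is the mass of the symmetric difference. By (F3) applied to $\mu(\cdot\mid W)$, and trivially if $\mu(W)\le\delta$, we can take
$$\log|\mathcal N(W,\delta)|\le Cd\log(2+\mu(W)/\delta).$$

**Constructing a plan.** Halve $[K]$ repeatedly to obtain the dyadic intervals, and process them from the largest to the smallest. An interval $I$ of length $2^i$ receives a region $W_I$. It selects indices $F_I\subset I$ and *pieces* $A_{I,j}\subset W_I$ for $j\in F_I$. Put
$$\delta_i=2^{-i}\omega,\qquad \xi_i=3\sum_{i<i'\le\ell}\delta_{i'},\qquad \Gamma_{I,k}=\bigcup_{I'\supsetneq I}\ \bigcup_{j\in F_{I'},\ j\le k}A_{I',j}.$$
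We maintain the invariant
$$\mu(W_I)\le(i+1)2^{i+2}\omega,\qquad \mu\big(\Gamma_{I,k}\cup(R_k\cap W_I)\big)\ge k\omega-\xi_i\quad(k\in I).\tag{10}$$
It holds for $I=[K]$ with $W_I=\Omega$.

Suppose it holds for $I$. For each $k\in I$, choose $A_{I,k}\in\mathcal N(W_I,\delta_i)$ within $\delta_i$ of $R_k\cap W_I$. Apply Lemma 6 on the index set $I$ with
$$T_k=\Gamma_{I,k}\cup A_{I,k},\qquad t_k=k\omega-\xi_i-\delta_i,\qquad\Delta=2^i\omega,\qquad q=2i.$$
This gives a set $F_I$ of at most $2i+2$ indices and a region $B$ with $\mu(B)\le i2^{i+1}\omega$. Only the sets $A_{I,j}$ with $j\in F_I$ are kept as pieces. Let
$$\Gamma'_k=\Gamma_{I,k}\cup\bigcup_{j\in F_I,\ j\le k}A_{I,j}.$$
Since $\Gamma_{I,j}\subset\Gamma_{I,k}$ for $j\le k$, we have $\Lambda_k\subset\Gamma'_k\cup(A_{I,k}\cap B)$. The lemma loses $2^{-q}\Delta=\delta_i$, and replacing $A_{I,k}$ by $R_k\cap W_I$ loses at most another $\delta_i$. Hence
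$$\mu\big(\Gamma'_k\cup(R_k\cap W_I\cap B)\big)\ge k\omega-\xi_i-3\delta_i.$$
If $i\ge1$, give both halves of $I$ the region $W_I\cap B$. They then satisfy (10).

If $i=0$, then $\mu(B)=0$. We conclude that the union $\Gamma_k$ of all pieces $A_{I,j}$ with $k\in I$, $j\in F_I$ and $j\le k$ satisfies
$$\mu(\Gamma_k)\ge k\omega-6\omega.\tag{11}$$

**Counting plans.** The *plan* of the sequence is the list of the sets $F_I$ and their pieces. In Lemma 6, $B$ depends only on $\Delta$ and the sets $T_j$ with $j\in F$. Thus $W_I$ is determined by the entries of the plan at intervals strictly containing $I$.

By (10), $\mu(W_I)/\delta_i\le(i+1)2^{2i+2}$. Given the earlier entries, the number of possible entries at $I$ is therefore at most
$$\big(2^i|\mathcal N(W_I,\delta_i)|\big)^{2i+2}\le\exp\big(Cd(i+1)^2\big).$$
There are $K2^{-i}$ intervals of length $2^i$, and $\sum_i2^{-i}(i+1)^2<\infty$. So at most $\exp(CdK)$ plans arise from all finite sequences.

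**The strategy of a plan.** Run the strategy of Lemma 4 for each piece $A_{I,j}$, with tolerance $\delta_i$. Let $r$ be the pointwise maximum of their rejection probabilities. On every sequence, the cost is at most
$$\sum_iK2^{-i}(2i+2)\,Cd(i+1)\le CdK.$$

Now take a sequence that produces this plan, and any prefix of it. Let $k=\lfloor\rho/\omega\rfloor$, and suppose $k\ge1$. Each piece $A_{I,j}$ in $\Gamma_k$ satisfies $\mu(A_{I,j}\setminus R_j)\le\delta_i$, and $R_j$ is alive by (9). Lemma 4 gives
$$\int_{\Gamma_k}(1-r)\,d\mu\le\sum_{i\ge0}(2i+2)\,2\delta_i=16\omega.$$
With (11), this yields $\mu(r)\ge k\omega-22\omega\ge\rho-23\omega$. The last bound also holds for $k=0$.

**Conclusion.** Choose the power of two $K\in[23/\varepsilon,46/\varepsilon)$. Lemma 5 gives $M(\varepsilon)\le Cd/\varepsilon$. Lemma 3 with $\eta=\varepsilon/2$ then gives the slack and (3). Taking expectations in (3) gives item 1. By Lemma 2(a), the learner satisfies (7), so item 2 follows from Section A.2. ∎

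### A.4 Proof of Theorem 3

We first prove a lower bound for the game.

**Lemma 7.** *Suppose there are points $x_{a,l}$, for $a\in[p]$ and $l\in[q]$, with the following property. For each $(l_1,\dots,l_p)\in\{0,\dots,q\}^p$, some $h\in\mathcal H$ satisfies $h(x_{a,l})=\mathbb 1(l\le l_a)$ for all $a,l$. Then $M(\varepsilon)\ge pq/4$ for $\varepsilon\le1/(4q)$.*

*Proof.* Let $\mu$ be uniform on these points, and let $V$ consist of these hypotheses and $\mathbf 1$. Reveal the points layer by layer, in increasing order of $l$. At each stage, $1-\beta_\mu(V_S)$ is the mass of the unrevealed points, and revealed points contribute zero to (8).

Suppose at least $p/2$ points of the current layer are unrevealed. Their mass is at least $1/(2q)\ge2\varepsilon$. By (8), revealing a suitable one lowers $\Psi$ by at least $1/2$. This can be done at least $p/2$ times in each layer, after which we reveal the rest of the layer. The total decrease is at least $pq/4$. ∎

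With $q=1$, the lemma shows that $M(1/4)=\infty$ if the VC dimension is infinite. If the VC dimension is finite, then $M$ is finite and convex on $(0,\infty)$, hence continuous.

**Upper bound.** For finite VC dimension, Lemma 3 with large $m$ gives $L^*(\mathcal H,\varepsilon)\le M(\eta)$ for every $\eta<\varepsilon$. Let $\eta\to\varepsilon$. For infinite VC dimension there is nothing to prove.

**Lower bound.** Consider a learner satisfying (5), which is implied by (1). Fix $P_0=\mu$ with finite support $\Omega$, and $\gamma\in(0,1/2)$. We turn the learner into a strategy.

Choose positive weights inductively, starting from $w_1=1$. For $x\in\Omega^j$, let $Q_x$ be the probability proportional to $\sum_{i\le j}w_i\delta_{x_i}$. Let $G_{n,x}$ be the expected classifier after $n$ positives drawn from $Q_x$. By (5) and the finiteness of $\Omega^j$, there is $n_j\ge1$ such that
$$\mu(G_{n,x})\le\beta_\mu(\mathcal H_x)+\varepsilon+\gamma\qquad(n\ge n_j,\ x\in\Omega^j).$$
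Set $w_{j+1}=\min\{\gamma w_j,\gamma/(2n_j)\}$.

Let $\lambda$ be the probability on the positive integers proportional to $w$, and let $s_j=\sum_{i>j}\lambda_i$. Then $n_js_j\le\gamma$ for $j\ge1$, and $\lambda_{j+1}\ge(1-\gamma)s_j$ for $j\ge0$. Define
$$\tilde g_x=\sum_{n\ge0}s_j(1-s_j)^nG_{n,x}\qquad(x\in\Omega^j,\ j\ge1),$$
and let $\tilde g_\emptyset$ be the expected classifier before any positive is seen. The terms with $n<n_j$ have total weight at most $\gamma$. Hence $\mu(\tilde g_x)\le\beta_\mu(\mathcal H_x)+\varepsilon+2\gamma$ for all nonempty $x$.

Given a sequence $x_1,x_2,\dots$ in $\Omega$, take $P_1=\sum_i\lambda_i\delta_{x_i}$. Write $U_t=x_{I_t}$, with the $I_t$ i.i.d. of law $\lambda$. For fixed $n$, the events $\{I_1,\dots,I_n\le j,\ I_{n+1}=j+1\}$ are disjoint as $j$ varies. They have probability $(1-s_j)^n\lambda_{j+1}$. Given such an event with $j\ge1$, the first $n$ positives are i.i.d. from $Q_{(x_1,\dots,x_j)}$. Summing over $n$ and $j$,
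$$L(\mu,P_1)\ge\sum_{j\ge0}\frac{\lambda_{j+1}}{s_j}\big(1-\tilde g_{(x_1,\dots,x_j)}(x_{j+1})\big).$$
The right side is at least $1-\gamma$ times the cost of $\tilde g$ on the sequence.

Under (1), the strategy $\tilde g$ is admissible with slack $\varepsilon+2\gamma$. Taking suprema over sequences and over $\mu$ gives $\sup L\ge(1-\gamma)M(\varepsilon+2\gamma)$. Under (5) alone, replacing $\tilde g_\emptyset$ by $0$ makes the strategy admissible and adds at most one to its cost. Let $\gamma\to0$ in both cases.

**Boxes and halfspaces.** Take $x_{a,l}=le_a\in\mathbb R^p$ and $q=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. The boxes $\prod_a[0,l_a]$ and the halfspaces $\{v:\sum_av_a/(l_a+1/2)\le1\}$ satisfy the condition of Lemma 7. This gives the lower bound. Both classes have VC dimension $O(p)$, which gives the upper bound. ∎

### A.5 Proof of Theorem 4

The four cases are exclusive and exhaustive by Section 2.3. By Theorem 3, it suffices to bound $M(\varepsilon)$.

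**Bounded chains.** Use the closure rule [16], $g_S=\min_{h\in\mathcal H_S}h$. It has slack zero. If it rejects a new positive, some hypothesis rejects that point and accepts all earlier ones. Its false negatives therefore form a chain, so their number is bounded.

**Unbounded staircases, or infinite VC dimension.** A staircase of length $q$, together with $\mathbf 1$, satisfies the condition of Lemma 7 with $p=1$. Unbounded staircases thus give $M(\varepsilon)\ge1/(32\varepsilon)$. The upper bound for finite VC dimension is in Section A.3, and the infinite case is in Section A.4.

**Bounded staircases: upper bound.** Let $\tau\ge1$ bound the length of staircases, so that we may take $d=\tau$. Use the notation of Section A.3, and fix a finite sequence.

Go through the levels $k$ for which some member of $\mathcal R$ has mass at least $k\omega$, in increasing order. Select $R_k$ if the union of the sets selected so far has mass less than $(k-1)\omega$. After step $k$, the union has mass at least $(k-1)\omega$.

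Denote the selected sets by $Q_1,\dots,Q_N$, where $N\le K$. Put $O_j=\bigcup_{i<j}Q_i$ and $E_j=Q_j\setminus O_j$. The sets $E_j$ are disjoint. Since $\mu(Q_j)>\mu(O_j)+\omega$,
$$\mu(E_j)>\mu(O_j\setminus Q_j)+\omega.\tag{12}$$

We claim that $N\le5\tau\ell$, where $\ell=\log_2K$. The masses $\mu(E_j)$ lie in $(\omega,1]$, which is a union of $\ell$ ranges $(a,2a]$. Let $G$ be the set of indices in one range, and draw $x_j$ from $\mu(\cdot\mid E_j)$ for each $j\in G$. Then $x_j\in Q_j$, and $x_i\notin Q_j$ for $i>j$.

Call a pair $i<j$ in $G$ bad if $x_i\notin Q_j$. For fixed $j$, (12) bounds the expected number of bad pairs by $\mu(O_j\setminus Q_j)/a\le2$. So for some draw, the graph of bad pairs has average degree at most $4$. By Turán's theorem, it has an independent set of size at least $|G|/5$. On that set, $x_i\in Q_j$ if and only if $i\le j$. Read in reverse order, this is a staircase. Thus $|G|\le5\tau$, which proves the claim.

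The plan now lists, for each $Q_j$, a member of $\mathcal N(\Omega,\omega^2)$ within $\omega^2$ of it. There are at most $\exp(C\tau^2\ell^2)$ plans. The strategy of a plan is the pointwise maximum of the strategies of Lemma 4 for its pieces, with tolerance $\omega^2$. Its cost is at most $C\tau^2\ell^2$.

While $Q_j$ is alive, $\int_{Q_j}(1-r)\,d\mu\le3\omega^2$. With $k=\lfloor\rho/\omega\rfloor$, (9) gives
$$\mu(r)\ge(k-1)\omega-3N\omega^2\ge\rho-5\omega.$$
Take the power of two $K\in[5/\varepsilon,10/\varepsilon)$. Lemma 5 gives $M(\varepsilon)\le C\tau^2\log^2(1/\varepsilon)$ for $\varepsilon<1/4$.

**Unbounded chains and bounded staircases: lower bound.** By Section 2.3, there are arbitrarily long stars. Let $J=\lfloor\frac13\log_2(1/\varepsilon)\rfloor\ge1$ and $N=2^J$, and take a star with $JN+1$ points. For each $j\in[J]$, give mass $a_j=2^{-j}/N$ to each point of a separate group of $N$ points. Put the remaining mass on the last point.

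Let $V$ consist of the hypotheses of the star and $\mathbf 1$. Reveal points independently from $\mu$. After $t$ draws, $\rho_t=1-\beta_\mu(V_{S_t})$ is the largest mass of an unrevealed point.

Let $t\le t_j:=(\log N)/(2a_j)$. The number of unrevealed points in group $j$ has mean $N(1-a_j)^t\ge Ne^{-2a_jt}\ge1$. Its variance is at most its mean, because $(1-2a_j)^t\le(1-a_j)^{2t}$. By the second moment inequality, it is nonzero with probability at least $1/2$. Since the $a_j$ decrease by factors of two, for $t\le t_J$ we get
$$\mathbb E\rho_t\ge\frac12\max\{a_j:t\le t_j\}\ge\frac14\sum_ja_j\mathbb 1(t\le t_j).$$

By (8), the next draw lowers $\Psi$ by at least $\mathbb E\rho_t-\varepsilon$ in expectation. Sum over the integers $0\le t\le t_J$ and use $t_J+1\le8^J\le1/\varepsilon$:
$$M(\varepsilon)\ge\frac14\sum_ja_jt_j-1=\frac{\log2}{8}J^2-1.\qquad∎$$

### A.6 Proof of Proposition 5

**No infinite chain.** The closure rule has slack zero and makes finitely many false negatives on every sequence. By the conditional Borel–Cantelli lemma, $\sum_n\alpha_n<\infty$ almost surely. For this rule $\alpha_n$ is nonincreasing, so $n\alpha_n\to0$ almost surely.

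**An infinite chain.** Let $(x_j,h_j)_{j\ge1}$ be a chain. Its points are distinct, and we set $P_0(\{x_j\})=2\cdot3^{-j}$. Suppose a learner has both stated properties, and write $g_n=g_{Z,S_n}$.

Let the positives have a law with support exactly $\{x_1,\dots,x_j\}$. Since $\alpha_n\to0$ in probability, $\mathbb Eg_n(x_i)\to1$ for $i\le j$. Applying (5) with $h_{j+1}$ gives
$$\liminf_n\mathbb EP_0(1-g_n)\ge P_0(\{x_{j+1}\}).$$
The points after $x_{j+1}$ have total mass $P_0(\{x_{j+1}\})/2$. Hence $\liminf_n\mathbb E(1-g_n(x_{j+1}))\ge1/2$. For all large $n$, it follows that
$$\mathbb P\big(1-g_n(x_{j+1})\ge1/4\big)\ge1/4.\tag{13}$$

Set $w_1=1$. Given $w_1,\dots,w_j$, let $Q_j$ be the probability proportional to $\sum_{i\le j}w_i\delta_{x_i}$. Choose $n_j$ so large that (13) holds at $n=n_j$ under $Q_j$ and that $w_{j+1}:=1/(4n_j)\le w_j/2$. Let $P_1$ be proportional to $\sum_iw_i\delta_{x_i}$, whose total weight lies in $[1,2]$.

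Then $P_1(\{x_{j+1}\})\ge1/(8n_j)$ and $P_1(\{x_i:i>j\})\le1/(2n_j)$. With probability at least $1/2$, the first $n_j$ positives all lie in $\{x_1,\dots,x_j\}$, and given this event they are i.i.d. from $Q_j$. By (13),
$$\mathbb P\big(n_j\alpha_{n_j}\ge1/32\big)\ge1/8\qquad\text{for every }j.$$
Since $n_j\to\infty$, this contradicts $n\alpha_n\to0$ in probability. ∎
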